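# The Error Law of Shifted Iterative Refinement for the Hilbert System of Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-step refinement of Salkuyeh and Fahim solves the Hilbert system with solution $(1,\ldots,1)^T$ about as accurately for order $n=90$ as for $n=12$. We explain this by determining its error in exact arithmetic, for a zero initial guess and fixed parameters $|\beta|<\alpha$. The relative error after $m$ steps is $O(m^{-1/2})$ uniformly in $n$. It is asymptotic to $\sqrt{(\alpha-\beta)/(2\pi m)}$ when $m\to\infty$ and $\log m=o(n)$. If $(\log m)/n$ tends to a positive limit below $4\log(1+\sqrt2)$, the constant $1/\pi$ is replaced by an explicit periodic function of $\log m$, whose phase is not determined. We also treat the solutions $(1^p,\ldots,n^p)^T$, the number of iterations, and the best worst-case accuracy of Krylov-type methods with a perturbed right-hand side.

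**Keywords:** Hilbert matrix, iterative refinement, ill-conditioned, spectral measure, convergence.

## 1. Introduction

A standard test problem for solvers of ill-conditioned systems is

$$Hx=b,\qquad H=H_n=\Big(\frac1{i+j-1}\Big)_{i,j=1}^n,\qquad b=Hx^*, \tag{1}$$

where $x^*=(1^p,2^p,\ldots,n^p)^T$ and $p\ge0$ is a fixed integer. The usual choice is $p=0$, that is, $x^*=\mathbf 1=(1,\ldots,1)^T$ [7, 11, 14]. The matrix $H$ is symmetric positive definite (SPD), and its smallest eigenvalue satisfies [12]

$$\lambda_{\min}=e^{-(\sigma_*+o(1))n},\qquad \sigma_*=4\log(1+\sqrt2)=3.525\ldots.$$

Salkuyeh and Fahim [11] applied the following method to (1) with $p=0$ and $p=1$.

**Algorithm 1.** `Two-step refinement`

1. Put $x_{-1}=x_0=0$ and factor $\alpha I+H$
2. For $m=0,1,\ldots$ Do
3. $\quad$ Solve $(\alpha I+H)y_m=b-Hx_m+\beta(x_m-x_{m-1})$
4. $\quad x_{m+1}=x_m+y_m$
5. EndDo

For $\beta=0$ this is the method of Wu et al. [14], which goes back to Riley [9] and is a form of iterated Tikhonov regularization.

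For $p=0$, Table 1 of [11] reports a relative error

$$RE_m=\|x_m-x^*\|_2/\|x^*\|_2$$

close to $10^{-4}$ after at most 157 steps, for each of $n=12,20,50,90$. The condition numbers of these matrices range over more than a hundred orders of magnitude, and the convergence factor is extremely close to one for all of them. Why does the error hardly depend on $n$, and what determines its size?

Results on the eigenvalues of $H$, such as those of Todd [12] and of Beckermann and Townsend [2], cannot settle this, because the error also depends on the components of $x^*$ along the eigenvectors. Regularization theory turns information on these components into rates [1, 5]. Combined with the classical identity $\mathbf 1^TH^{-1}\mathbf 1=n^2$ [8], it gives $RE_m\le\sqrt{n\alpha/(2m)}$ for $p=\beta=0$, a bound that grows with $n$.

Explicit diagonalizations are known for the infinite Hilbert matrix [10] and for the operator with kernel $1/(x+y)$ on $L^2(0,1)$. Brown and Grabovsky [4] used the latter to obtain sharp asymptotics for a regularized integral equation, and this is the closest work we know. That operator describes the limit in which $n\to\infty$ first. It does not control a finite matrix whose order is only slightly larger than $\log m$.

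In this paper we prove, for $p=0$ and $|\beta|<\alpha$, an error bound that is independent of $n$, and the law

$$RE_m\sim\sqrt{\frac{\alpha-\beta}{2\pi m}}\qquad(m\to\infty,\ \log m=o(n)).$$

We extend the law to every $p$ and show how it changes when $(\log m)/n\to\sigma\in(0,\sigma_*)$. With a fixed stopping tolerance and $n\to\infty$, it follows that $\beta$ multiplies both the iteration count and the final error by $(1-\beta/\alpha)^{1/3}$. The main tool is an exact functional equation for the resolvent of $H_n$, which we have not found in the literature.

Section 2 contains the results and their proofs. Section 3 compares them with the experiments of [11], and Section 4 concludes the paper.

## 2. Error law

Throughout, the arithmetic is exact, $\|\cdot\|$ is the Euclidean norm, $|\beta|<\alpha$ and $\theta=\beta/\alpha$. In asymptotic statements $\alpha,\beta,p$ are fixed and $n\to\infty$. Constants never depend on $n$ or $m$. We first recall the known convergence result.

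**Theorem 1.** (Salkuyeh and Fahim [11]) *For $\alpha\ge0$, the two-step iteration applied to an SPD matrix converges for all starting vectors if and only if $-(\alpha+\frac12\lambda_{\min})<\beta<\alpha+\lambda_{\min}$.*

### 2.1. A bound independent of the order

Let $Hv_j=\lambda_jv_j$ with orthonormal $v_j$, and put $c_j=v_j^T\mathbf 1$. Let $D=\mathrm{diag}(d_1,\ldots,d_n)$, where $d_i=i-\frac12$. As in [2], we use the equation $DH+HD=\mathbf 1\mathbf 1^T$, which says that

$$v_j^TDv_k=\frac{c_jc_k}{\lambda_j+\lambda_k}. \tag{2}$$

Taking $j=k$ shows that no eigenvector is orthogonal to $\mathbf 1$. Hence the eigenvalues are simple and all $c_j\neq0$. Define a probability measure and a sequence of functions by

$$\mu=\frac1n\sum_{j=1}^nc_j^2\delta_{\lambda_j},\qquad g_0=1,\qquad g_{k+1}(z)=\int\frac{g_k(\lambda)}{z+\lambda}\,d\mu(\lambda),$$

and write $g=g_1$. Induction with (2) gives

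$$v_j^TD^k\mathbf 1=n^kc_jg_k(\lambda_j),\qquad \mathbf 1^TD^k(H+zI)^{-1}\mathbf 1=n^{k+1}g_{k+1}(z). \tag{3}$$

We also write $L(x)=1+|\log x|$. Part (a) of the next lemma uses the standard test-vector argument for positive Hankel forms (compare [13]).

**Lemma 1.**

*(a) $\mu([0,t])\le2t$ for all $t>0$. Hence $\int f\,d\mu\le2\int_0^\infty f(\lambda)\,d\lambda$ for every nonincreasing $f\ge0$.*

*(b) $g(0)=n$. For $z>0$ we have $0<-zg'(z)\le2$ and $g(z)\le2L(z)$.*

*(c) If $n\to\infty$ and $s\to0^+$, then $g(s)\to\infty$.*

**Proof.** (a) Let $y=\sum_{\lambda_j\le t}c_jv_j$, so that $\|y\|^2=n\mu([0,t])$. By (2),
$$\|y\|^4/(2t)\le y^TDy\le n\|y\|^2 .$$
This is the first claim. The second follows by integrating over the level sets of $f$.

(b) By (2), $\sum_j c_j^2/\lambda_j=2\,\mathrm{tr}D=n^2$. The bound on $g'$ is part (a) with $f(\lambda)=z/(z+\lambda)^2$. The last bound then follows from $g(1)\le1$.

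(c) Fix $k$, and let $R$ be the polynomial with coefficient vector $\rho=k^{-2}H_k^{-1}\mathbf 1$. By (b), $R(1)=1$ and $\int_0^1R^2=k^{-2}$. Put $N=\lfloor n/(k+1)\rfloor$, and let $y\in\mathbb R^n$ be the coefficient vector of $(1+t+\cdots+t^{N-1})t^NR(t^N)$. Then
$$\mathbf 1^Ty=N,\qquad\|y\|^2=N\|\rho\|^2,\qquad y^THy\le N^2\int_0^1t^{N-1}R(t^N)^2dt=N/k^2 .$$
By the Cauchy–Schwarz inequality,
$$g(s)\ge\frac{(\mathbf 1^Ty)^2}{n\,y^T(H+sI)y}\ge\frac{N/n}{s\|\rho\|^2+k^{-2}}\longrightarrow\frac{k^2}{k+1}.$$
Since $k$ is arbitrary, (c) follows. $\square$

The error of Algorithm 1 is $x^*-x_m=r_m(H)x^*$, where

$$(\alpha+\lambda)r_{m+1}(\lambda)=(\alpha+\beta)r_m(\lambda)-\beta r_{m-1}(\lambda),\qquad r_{-1}=r_0=1. \tag{4}$$

Put $\Delta_m=r_{m+1}-r_m$.

**Lemma 2.** *Let $u=\lambda/\alpha\ge0$ and $m\ge1$. There is a constant $C$, depending only on $\theta$, such that*
$$|r_m(\lambda)|\le\frac C{1+mu},\qquad|\Delta_m(\lambda)|\le\frac{Cu}{(1+mu)^2}.$$
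*If $s=(\alpha-\beta)/m$ and $m\to\infty$, then $r_m(sx)\to e^{-x}$ and $m\Delta_m(sx)\to-xe^{-x}$, locally uniformly in $x\ge0$.*

**Proof.** The characteristic equation of (4) is $(1+u)\zeta^2-(1+\theta)\zeta+\theta=0$. At $u=0$ its roots are $1$ and $\theta$. So on some interval $[0,u_0]$ the roots satisfy
$$\zeta_1=1-\frac u{1-\theta}+O(u^2),\qquad|\zeta_2|\le\frac{1+|\theta|}2<\zeta_1\le e^{-u/4}.$$
On this interval $r_m=A\zeta_1^m+(1-A)\zeta_2^m$ with $A=1+O(u)$. This gives the two limits. It also gives $r_m=O(e^{-mu/4})$ and $\Delta_m=O(ue^{-mu/4})$, and hence both bounds for $u\le u_0$.

For $u\ge u_0$, the companion matrix of (4) depends continuously on $t=1/(1+u)\in[0,1/(1+u_0)]$. Its spectral radius is less than one, by Theorem 1 for $t>0$ and because it is nilpotent for $t=0$. By compactness, its $m$-th power is $O(q^m)$ for some $q<1$, uniformly in $t$. Since $r_1,r_2=O(t)$, we obtain $|r_m|\le Cq^m/(1+u)$ for $m\ge1$. This implies both bounds. $\square$

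**Theorem 2.** *Let $x^*=\mathbf 1$. For all $n,m\ge1$ we have $RE_m\le C\sqrt{\alpha/m}$, where $C$ depends only on $\theta$. For $\beta=0$,*
$$RE_m\le\sqrt{\frac{2\alpha}{2m-1}}.$$

**Proof.** We have $RE_m^2=\int r_m^2\,d\mu$. Apply Lemma 1(a) to the square of the first bound in Lemma 2. For $\beta=0$, apply it to $r_m^2=(1+\lambda/\alpha)^{-2m}$. $\square$

### 2.2. A functional equation

To find the exact size of the error we need the shape of $\mu$ near zero. The function $g$ has $n-1$ simple zeros $-\eta_j$, and the positive numbers $\eta_j$ strictly interlace the eigenvalues of $H$. Put
$$w(z)=\prod_{j=1}^{n-1}\frac{z-\eta_j}{z+\eta_j}.$$

The next proof compares a rational function with its shift by one, so that almost all poles cancel. This device comes from the theory of discrete Riemann–Hilbert problems [3], but no result of that theory is needed.

**Theorem 3.** *For every $n$, the following identity of rational functions holds:*

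$$1+\frac{\big(g_2(z)-g_2(-z)\big)^2}{g(z)g(-z)}=\frac{g(z)w(z)^2+g(-z)w(z)^{-2}}{2n}. \tag{5}$$

**Proof.** Fix $z$ such that $H\pm zI$ are invertible, and set
$$\psi^\pm=(H\pm zI)^{-1}\mathbf 1,\qquad F_\pm(t)=1+\sum_{i=1}^n\frac{\psi_i^\pm}{t-d_i}.$$
Since $F_\pm(-d_i)=1-(H\psi^\pm)_i$, we have

$$\operatorname{Res}_{t=d_i}F_\pm=\psi_i^\pm,\qquad F_\pm(-d_i)=\pm z\psi_i^\pm. \tag{6}$$

By (3), $F_\pm(t)=1+G_\pm t^{-1}+E_\pm t^{-2}+\cdots$ at infinity, where
$$G_\pm=ng(\pm z),\qquad E_\pm=n^2g_2(\pm z).$$
Put $\phi_\pm=n\psi_1^\pm$ and $\Gamma=E_+-E_-$.

By (6), the even function $W(t)=F_+(t)F_-(-t)+F_+(-t)F_-(t)$ has no poles. Hence $W\equiv2$, and its coefficient of $t^{-2}$ gives

$$E_++E_-=G_+G_-. \tag{7}$$

With $u=t+\frac12$ and $v=t-\frac12$, define
$$P(t)=F_+(u)F_-(-v)+F_+(-u)F_-(v),$$
$$Q_\pm(t)=F_\pm(-u)F_\pm(v)-F_\pm(u)F_\pm(-v).$$
The functions $Q_\pm$ are even. Multiplying out shows that

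$$P(t)P(-t)-Q_+(t)Q_-(t)=W(u)W(v)=4. \tag{8}$$

Poles of $P$ and $Q_\pm$ can occur only at integers $t$ with $|t|\le n$, and those with $t\ne0$ are simple. For $1\le i\le n-1$, the residues at $t=\pm i$ vanish by (6). For example, the residue of $P$ at $t=i$ is $\psi_{i+1}^+(-z\psi_i^-)+z\psi_{i+1}^+\psi_i^-=0$.

Only the poles at $\pm n$ and $0$ remain. At $t=0$ we have
$$P=-\psi_1^+\psi_1^-t^{-2}+O(t^{-1}),\qquad Q_\pm=(\psi_1^\pm)^2t^{-2}+O(1).$$
At infinity, the terms of odd total degree in $1/u,1/v$ cancel in $P$, and those of even degree cancel in $Q_\pm$. Using (7), we find
$$P=2+2\Big(\frac{E_+}{u^2}+\frac{E_-}{v^2}-\frac{G_+G_-}{uv}\Big)+O(t^{-4})=2-\frac{2\Gamma}{t^3}+O(t^{-4}),$$
and $Q_\pm=2G_\pm t^{-2}+O(t^{-4})$.

Let $V=t^2(t^2-n^2)$. Then $VP$ and $VQ_\pm$ are polynomials, and these expansions determine them:
$$VP=2V-2\Gamma t+\phi_+\phi_-,\qquad VQ_\pm=2G_\pm t^2-\phi_\pm^2 .$$
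Multiply (8) by $V^2$, substitute, and compare the coefficients of $t^4$ and $t^2$. The result is

$$\phi_+\phi_-=G_+G_-,\qquad\Gamma^2+n^2G_+G_-=\tfrac12\big(G_-\phi_+^2+G_+\phi_-^2\big). \tag{9}$$

It remains to identify $\tilde w=\phi_+/G_+$ as a function of $z$. It tends to $1$ at infinity, and $\tilde w(z)\tilde w(-z)=1$ by (9). Every pole of $\phi_+$ is simple and is a pole of $G_+$. So the poles of $\tilde w$ are simple and lie among the $-\eta_j$.

Each $-\eta_j$ is in fact a pole. Otherwise $\phi_+=G_+=0$ at $z=-\eta_j$, and (7) and (9) would give $E_-=0$, whereas $E_-=n^2g_2(\eta_j)>0$. Hence $\tilde w=w$. Dividing the second relation in (9) by $n^2G_+G_-$ gives (5). $\square$

### 2.3. The measure near zero

For $s=s_n>0$, define the rescaled measure $\nu_n(B)=\mu(sB)/s$. It also satisfies Lemma 1(a). Hence every subsequence has a further subsequence that converges vaguely on $(0,\infty)$.

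The function $L(x)^k(1+x)^{-2}$ is at most a multiple of $\min(x^{-1/2},x^{-3/2})$. By Lemma 1(a), its $\nu_n$-integrals are therefore bounded, with uniformly small tails at $0$ and $\infty$. Consequently, if $\nu_n\to\nu$ and continuous functions $f_n$ converge locally uniformly to $f$ on $(0,\infty)$, then

$$|f_n(x)|\le\frac{CL(x)^k}{(1+x)^2}\quad\Longrightarrow\quad\int f_n\,d\nu_n\to\int f\,d\nu. \tag{10}$$

Let $M$ denote the arithmetic-geometric mean. For $0\le\varepsilon<1$ put
$$K(\varepsilon)=\int_0^\pi\frac{d\vartheta}{\sqrt{1+\varepsilon\cos\vartheta}},\qquad a=M\big(\sqrt{1+\varepsilon},\sqrt{2\varepsilon}\big),\qquad h=aK(\varepsilon).$$
Then $K(0)=\pi$, and $K(\varepsilon)>\pi$ for $\varepsilon>0$ by Jensen's inequality. Integrating first in $\varepsilon$ gives
$$\int_0^1K(\varepsilon)\,d\varepsilon=\int_0^\pi\frac{2\,d\vartheta}{1+\sqrt2\cos(\vartheta/2)}=\sigma_* .$$

**Theorem 4.** *Let $s\to0$ and $\frac1n\log\frac1s\to\sigma\in[0,\sigma_*)$.*

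*(a) If $\sigma=0$, then $\nu_n\to dx/\pi$ and $g(s)\sim\frac1\pi\log\frac1s$.*

*(b) If $\sigma>0$, define $\varepsilon\in(0,1)$ by $\int_0^\varepsilon K=\sigma$. Then $g(s)\sim\varepsilon n$, and every limit point of $\nu_n$ has the form*

$$\nu=a\sum_{k\in\mathbb Z}\xi_k\delta_{\xi_k},\qquad\xi_k=\xi_0e^{kh},\quad\xi_0>0. \tag{11}$$

**Proof.** At first we assume only that $s\to0$. Pass to a subsequence on which $\nu_n\to\nu$ and $g(s)/n\to\varepsilon\in[0,1]$. We determine $\nu$ when $\varepsilon<1$, and afterwards relate $\varepsilon$ to $\sigma$.

For nonreal $z$,
$$g(sz)-g(s)=\int\frac{(1-z)\,d\nu_n(x)}{(z+x)(1+x)}=O(1),$$
$$g_2(sz)-g_2(-sz)=\int\frac{2z\,g(sx)}{z^2-x^2}\,d\nu_n(x).$$
By Lemma 1, $g(s)\to\infty$ and $|g(sx)-g(s)|\le2|\log x|$. So by (10), the left side of (5) at the point $sz$ tends to $1+\chi(z)^2$, where
$$\chi(z)=\int\frac{2z}{z^2-x^2}\,d\nu(x).$$
Also $g(\pm sz)/n\to\varepsilon$. These limits are locally uniform in $\mathbb C\setminus\mathbb R$.

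*Case 1:* Let $\varepsilon=0$. Since $|w|=1$ on the imaginary axis, (5) gives $\chi(iy)^2=-1$ for $y>0$. That is,
$$\int\frac{d\nu(x)}{y^2+x^2}=\frac1{2y}=\frac1\pi\int_0^\infty\frac{dx}{y^2+x^2}.$$
Uniqueness of the Stieltjes transform, in the variable $x^2$, gives $\nu=dx/\pi$.

*Case 2:* Let $0<\varepsilon<1$. By (5), the functions $w(sz)^{\pm1}$ are locally uniformly bounded off the real axis. Also $|w|\le1$ in the right half-plane. On a further subsequence, $w(sz)$ therefore tends to a function $\omega\not\equiv0$ holomorphic in $\mathbb C\setminus(-\infty,0]$. This function is real on $(0,\infty)$, has modulus one on the imaginary axis, and satisfies

$$1+\chi^2=\frac\varepsilon2\big(\omega^2+\omega^{-2}\big). \tag{12}$$

By Hurwitz's theorem, a compact subset of $(0,\infty)$ contains a bounded number of the points $\eta_j/s$. By interlacing, the same holds for the $\lambda_j/s$. Thus $\nu$ is supported on a locally finite set. Its atoms are simple poles of $\chi$. By (12) they are exactly the zeros of $\omega$, and these zeros are simple.

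Equation (12) also gives
$$\int\frac{2y}{y^2+x^2}\,d\nu(x)=|\chi(iy)|\ge\sqrt{1-\varepsilon}\qquad(y>0).$$
Letting $y\to0$ and $y\to\infty$ shows that the atoms accumulate at both $0$ and $\infty$. Label them increasingly as $\xi_k$, $k\in\mathbb Z$.

We now compare the two even functions
$$X(z)=\frac{\chi(z)}z=\sum_k\frac{2\nu(\{\xi_k\})}{z^2-\xi_k^2},\qquad Y(z)=\frac{\omega'(z)}{\omega(z)}=\lim\sum_j\frac{2\eta_j/s}{z^2-(\eta_j/s)^2}.$$
Both extend meromorphically to $\mathbb C\setminus\{0\}$, with simple poles exactly at the points $\pm\xi_k$. They have the following sign properties.

- Off the two axes, $\operatorname{Im}X$ has the sign strictly opposite to that of $\operatorname{Im}z^2$. The same holds weakly for $Y$.
- On the imaginary axis, $X<0$ and $Y\le0$.
- On $(\xi_k,\xi_{k+1})$, $X$ decreases from $+\infty$ to $-\infty$ with one simple zero, and $Y$ is nonincreasing.

At a positive zero of $X$ we have $\omega^4\ne1$, by (12) and $\varepsilon<1$. Differentiating (12) then shows that $\omega'=0$ there, so $Y$ vanishes too. Hence $Y/X$ is holomorphic in $\mathbb C\setminus\{0\}$, and by the sign properties it takes no negative real value. Picard's theorem, applied to $(Y/X)(e^t)$, shows that it is constant.

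Write $X=\tilde aY$. Comparing residues gives $\nu(\{\xi_k\})=\tilde a\xi_k$, so $\tilde a>0$. For $\Omega(t)=\omega(e^t)$, Eq. (12) becomes

$$\tilde a^2\,\Omega'^2=\frac\varepsilon2(1+\Omega^4)-\Omega^2,\qquad|\operatorname{Im}t|<\pi. \tag{13}$$

Thus $\tilde a^2\Omega''=\varepsilon\Omega^3-\Omega$. By uniqueness for this equation, $\Omega$ is odd about each of its zeros $t_k=\log\xi_k$. Therefore $\Omega(t_k+iy)=\pm iv(y)$ with $v$ real, and by (13) the sign can be chosen so that $v$ increases. Since $v(0)=0$ and $v(\pi/2)=1$, the substitution $v=\tan(\varphi/2)$ gives
$$\frac\pi{2\tilde a}=\int_0^1\frac{dv}{\sqrt{\frac\varepsilon2(1+v^4)+v^2}}=\int_0^{\pi/2}\frac{d\varphi}{\sqrt{2\varepsilon\cos^2\varphi+(1+\varepsilon)\sin^2\varphi}}=\frac\pi{2a}.$$
The last step is Gauss's formula for $M$. So $\tilde a=a$.

On $(t_k,t_{k+1})$ the derivative $\Omega'$ vanishes exactly once. Hence $|\Omega|$ rises from $0$ to the root $v_0\in(0,1)$ of the right side of (13), and then returns to $0$. It follows that
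$$t_{k+1}-t_k=2a\int_0^{v_0}\frac{dv}{\sqrt{\frac\varepsilon2(1+v^4)-v^2}}=aK(\varepsilon).$$
Here we substituted $v=\tan(\varphi/2)$ and then $\sin\varphi=\sqrt{2\varepsilon/(1+\varepsilon)}\,\sin(\vartheta/2)$. This proves (11) in Case 2.

*Proof of (a).* If $\sigma=0$, then $g(s)\le2L(s)=o(n)$. So Case 1 applies to every convergent subsequence, and $\nu_n\to dx/\pi$. The same is true with $s^t$ in place of $s$, for each $t\in(0,1]$. By (10), $-zg'(z)\to1/\pi$ at $z=s^t$. Bounded convergence now gives
$$\frac{g(s)-g(1)}{\log(1/s)}=\int_0^1\big(-zg'(z)\big)\big|_{z=s^t}\,dt\longrightarrow\frac1\pi .$$

*Proof of (b).* Put $\gamma_n(t)=g(e^{-nt})/n$. These functions are increasing and 2-Lipschitz, with values in $[0,1]$, and $\gamma_n\le1/n$ for $t\le0$. Let $\gamma$ be a locally uniform limit of a subsequence, and let $t_1>0$ satisfy $\gamma(t_1)<1$. For fixed $T>0$, consider
$$J_n(t)=n\big(\gamma_n(t)-\gamma_n(t-T/n)\big)\in[0,2T],\qquad0<t<t_1 .$$
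By (10), each limit point of $J_n(t)$ equals
$$\int\Big(\frac1{1+x}-\frac1{e^T+x}\Big)d\nu(x),$$
where $\nu$ is as in Case 1 or Case 2 with $\varepsilon=\gamma(t)$.

In Case 1 this integral is $T/\pi$. In Case 2 it increases with $T$, and for $T=jh$ it telescopes to $ja=T/K(\varepsilon)$. Since $a<2$, it differs from $T/K(\gamma(t))$ by at most $2$ in both cases. On the other hand, $\int_0^{t_1}J_n\to T\gamma(t_1)$. Fatou's lemma, applied to $J_n$ and to $2T-J_n$, yields
$$\Big|\gamma(t_1)-\int_0^{t_1}\frac{dt}{K(\gamma(t))}\Big|\le\frac{2t_1}T .$$

Letting $T\to\infty$, we get $\gamma'=1/K(\gamma)$. Hence $\int_0^{\gamma(t)}K=t$ as long as $\gamma(t)<1$. By continuity, $\gamma$ cannot reach $1$ before $\sigma_*$, so it is uniquely determined on $[0,\sigma_*)$. Therefore
$$g(s)/n=\gamma_n\big(\tfrac1n\log\tfrac1s\big)\to\gamma(\sigma)=\varepsilon,$$
and Case 2 completes the proof. $\square$

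### 2.4. The error and the number of iterations

One more estimate is needed when $p\ge1$.

**Lemma 3.** *For $k\ge1$ and $z>0$, we have $|g_k(z)-g(z)^k/k!|\le C_kL(z)^{k-1}$.*

**Proof.** For $z\ge1$ both terms lie in $[0,1]$, because $g_k(z)\le\int g_{k-1}\,d\mu=n^{-k}\mathbf 1^TD^{k-1}\mathbf 1\le1$. The case $k=1$ is trivial.

Assume the claim for $k$. By Lemma 1(b) and the inequality $L(\lambda)\le L(z)L(\lambda/z)$,
$$g_k(\lambda)=g(z)^k/k!+O\big(L(z)^{k-1}L(\lambda/z)^k\big).$$
Integrate against $z(z+\lambda)^{-2}d\mu(\lambda)$, using the bound stated before (10). This gives
$$z\frac d{dz}\Big(g_{k+1}(z)-\frac{g(z)^{k+1}}{(k+1)!}\Big)=O\big(L(z)^{k-1}\big).$$
For $z<1$, integration from $z$ to $1$ proves the claim for $k+1$. $\square$

We can now prove the main theorem. Put
$$s=\frac{\alpha-\beta}m,\qquad\ell_m=\frac1{p!}\Big(\frac1\pi\log\frac1s\Big)^p .$$

**Theorem 5.** *Let $m=m(n)\to\infty$ and $(\log m)/n\to\sigma\in[0,\sigma_*)$.*

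*(a) If $\sigma=0$, then*

$$RE_m\sim\sqrt{2p+1}\;\ell_m\sqrt{\frac{\alpha-\beta}{2\pi m}}, \tag{14}$$

$$\|x_{m+1}-x_m\|^2\sim n^{2p+1}\ell_m^2\,\frac{\alpha-\beta}{4\pi m^3}. \tag{15}$$

*(b) If $\sigma>0$, let $\varepsilon,a,h$ be as in Theorem 4(b), and put*
$$\Psi(u)=a\sum_{k\in\mathbb Z}\exp\big(u+kh-e^{u+kh}\big).$$
*There are real numbers $\varphi_n$ such that, for every fixed $t>0$,*
$$RE_{\lfloor tm\rfloor}^2\sim(2p+1)\frac{(\varepsilon n)^{2p}}{p!^2}\cdot\frac{\alpha-\beta}{2tm}\,\Psi(\varphi_n+\log t).$$

**Proof.** Since $x^*=(D+\frac12I)^p\mathbf 1$, Eq. (3) gives
$$v_j^Tx^*=n^pc_jf(\lambda_j),\qquad f=\sum_{k=0}^p\binom pk(2n)^{k-p}g_k .$$
Hence, for any real function $r$,

$$\|r(H)x^*\|^2=n^{2p+1}s\int r(sx)^2f(sx)^2\,d\nu_n(x). \tag{16}$$

By Theorem 4, $g(s)$ has the exact order $L(s)$. Lemmas 1(b) and 3 then show that

$$p!\,f(sx)/g(s)^p\to1 \tag{17}$$

locally uniformly on $(0,\infty)$, and that this ratio is $O(L(x)^p)$. By Lemma 2, we may therefore apply (10) to (16) with $r=r_{\lfloor tm\rfloor}$ and with $r=m\Delta_m$. Note also that $\|x^*\|^2\sim n^{2p+1}/(2p+1)$.

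In (a), the limiting integrals for $r_m$ and $m\Delta_m$ are
$$\frac1\pi\int_0^\infty e^{-2x}dx=\frac1{2\pi},\qquad\frac1\pi\int_0^\infty x^2e^{-2x}dx=\frac1{4\pi}.$$
This proves (14) and (15).

In (b), the measures (11) with $2\xi_0=e^\varphi$, $0\le\varphi\le h$, form a compact family. Choose $\varphi_n$ to give the member nearest to $\nu_n$ in a metric for vague convergence. Along any subsequence with $\varphi_n\to\varphi$, the limiting integral is
$$a\sum_k\xi_ke^{-2t\xi_k}=\frac1{2t}\Psi(\varphi+\log t).$$
Since $\Psi$ is continuous and positive, (b) follows. $\square$

The function $\Psi$ has period $h$ and mean value $a/h=1/K(\varepsilon)<1/\pi$. So the condition $\log m=o(n)$ in (14) cannot be relaxed to $\log m\le\sigma n$ for any $\sigma>0$, already for $p=0$. Nevertheless, for $p=0$ the error keeps the exact order $m^{-1/2}$ for every $\sigma<\sigma_*$.

**Theorem 6.** *Fix $\tau>0$, and let $m$ be the first index with $\|x_{m+1}-x_m\|<\tau$. As $n\to\infty$,*

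$$m^3\sim\frac{(\alpha-\beta)\,n^{2p+1}}{4\pi\tau^2\,p!^2}\Big(\frac{(2p+1)\log n}{3\pi}\Big)^{2p}, \tag{18}$$

*and (14) holds at this index. Compared with the case $\beta=0$ and the same $\alpha$, both $m$ and $RE_m$ are asymptotically multiplied by $(1-\beta/\alpha)^{1/3}$.*

**Proof.** For fixed $k$, Eq. (4) gives
$$\Delta_k(\lambda)=-(1+\theta+\cdots+\theta^k)\lambda/\alpha+O(\lambda^2),$$
and the coefficient of $\lambda$ is nonzero. Use (16), (17) and Theorem 4(a) with the scale $s=n^{-1/4}$, keeping only $1\le x\le2$ in the integral. For large $n$ we obtain
$$\|x_{k+1}-x_k\|^2\ge c\,ns^3\to\infty,$$
where $c>0$ depends on $k$. Hence $m\to\infty$.

By (15), the stopping test is satisfied at the index $n^{p+1}$ for large $n$, so $m\le n^{p+1}$. Thus (15) applies at both $m-1$ and $m$, and its right side tends to $\tau^2$. Taking logarithms gives $\log m\sim\frac{2p+1}3\log n$, and (18) follows. The remaining claims follow from (14) and (18). $\square$

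### 2.5. Perturbed right-hand side

Let $x^*=\mathbf 1$, and suppose that only a vector $y$ with $\|y-b\|\le\delta\|x^*\|$ is available. Call a map $S$ a *Krylov-type method* if
$$S(y)\in\operatorname{span}\{y,Hy,H^2y,\ldots\}\qquad\text{for every }y.$$
Linearity is not required. The class contains Algorithm 1, conjugate gradients started at zero, standard Tikhonov regularization and the truncated singular value decomposition, each with any rule for its parameters. Define
$$\mathcal E_n(\delta)=\inf_S\ \sup_{\|y-b\|\le\delta\|x^*\|}\frac{\|S(y)-x^*\|}{\|x^*\|}.$$

**Theorem 7.** *If $\delta\to0$ and $\log(1/\delta)=o(n)$, then*
$$\mathcal E_n(\delta)\sim(3/\pi^2)^{1/6}\,\delta^{1/3}.$$

**Proof.** Put $s=(3\pi\delta^2)^{1/3}$. We must show that $\mathcal E_n(\delta)^2\sim s/\pi$.

Fix $\rho\in(0,1)$, and form $y$ by removing from $b$ its components along the $v_j$ with $\lambda_j\le\rho s$. By Theorem 4(a),
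$$\|y-b\|^2/n=\int_{[0,\rho s]}\lambda^2d\mu\sim\rho^3\delta^2,$$
so $y$ is admissible for large $n$. The same components of $S(y)$ vanish for every $S$. Hence $\mathcal E_n(\delta)^2\ge\mu([0,\rho s])\sim\rho s/\pi$. Letting $\rho\to1$ gives the lower bound.

For the upper bound take $S(y)=q(H)y$ with $q(\lambda)=\min(\lambda/s^2,1/\lambda)$, the filter of Fuhry and Reichel [6]. Let $e_j=v_j^T(y-b)$. If $\lambda_j>s$, the $j$-th component of the error has square at most $e_j^2/s^2$. If $t=\lambda_j/s\le1$, its square is
$$\big((1-t^2)c_j-te_j/s\big)^2\le(1-t^2)c_j^2+e_j^2/s^2,$$
by the Cauchy–Schwarz inequality. Summing over $j$ and using Theorem 4(a), we get
$$\mathcal E_n(\delta)^2\le\int_{[0,s]}\Big(1-\frac{\lambda^2}{s^2}\Big)d\mu+\frac{\delta^2}{s^2}\sim\frac{2s}{3\pi}+\frac s{3\pi}=\frac s\pi.\qquad\square$$

In the worst case, such methods therefore recover only one third of the correct digits of the data.

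Algorithm 1 attains this order for every $n$. Indeed, summing the bound on $\Delta_k$ in Lemma 2 gives $|1-r_m(\lambda)|/\lambda\le Cm/\alpha$. By Theorem 2, the relative error with data $y$ is then at most $C(\sqrt{\alpha/m}+\delta m/\alpha)$. This is $O(\delta^{1/3})$ for $m=\lceil\alpha\delta^{-2/3}\rceil$ and $\delta\le\alpha^{3/2}$.

## 3. Illustrative examples

We compare the formulas with the double precision experiments published in [11], where $\alpha=10^{-5}$ and $\tau=5\times10^{-6}$. The reported values are taken from that paper, and no new runs were made. The predictions contain no fitted constants.

**Example 1.** Let $p=0$. Table 1 gives the iteration count predicted by (18), and the error predicted by (14) at the reported count. For $n=50$ and $n=90$ the errors agree to within 5%.

Table 1. Reported and predicted values for $x^*=(1,\ldots,1)^T$.

| $\beta$ | Quantity | $n=12$ | $n=20$ | $n=50$ | $n=90$ |
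|---|---|---|---|---|---|
| $0$ | $m$, reported | 74 | 93 | 137 | 157 |
| | $m$, by (18) | 73 | 86 | 117 | 142 |
| | $RE$, reported | 1.10e-4 | 1.12e-4 | 1.04e-4 | 9.74e-5 |
| | $RE$, by (14) | 1.47e-4 | 1.31e-4 | 1.08e-4 | 1.01e-4 |
| $10^{-6}$ | $m$, reported | 69 | 87 | 133 | 150 |
| | $m$, by (18) | 70 | 83 | 113 | 137 |
| | $RE$, reported | 1.09e-4 | 1.10e-4 | 9.94e-5 | 9.45e-5 |
| | $RE$, by (14) | 1.44e-4 | 1.28e-4 | 1.04e-4 | 9.77e-5 |

**Example 2.** Let $p=1$. The reported errors are larger than in Example 1, although more than twenty times as many steps were taken. Formula (14) accounts for this through the factor $\sqrt3\,\ell_m$, which lies between 10 and 12 here.

Table 2. Reported and predicted values for $x^*=(1,2,\ldots,n)^T$.

| $\beta$ | Quantity | $n=12$ | $n=20$ | $n=50$ | $n=90$ |
|---|---|---|---|---|---|
| $0$ | $m$, reported | 1687 | 2080 | 4225 | 11206 |
| | $RE$, reported | 2.61e-4 | 2.80e-4 | 2.48e-4 | 1.50e-4 |
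| | $RE$, by (14) | 3.21e-4 | 2.92e-4 | 2.13e-4 | 1.37e-4 |
| $10^{-6}$ | $m$, reported | 1603 | 1941 | 4101 | 10620 |
| | $RE$, reported | 2.50e-4 | 2.78e-4 | 2.42e-4 | 1.47e-4 |
| | $RE$, by (14) | 3.13e-4 | 2.87e-4 | 2.05e-4 | 1.34e-4 |

For $\beta=0.1\alpha$, Theorem 6 gives the limiting ratio $0.9^{1/3}\approx0.965$ between the two methods. In the two tables, the ratios of the reported iteration counts range from 0.93 to 0.97, and those of the reported errors from 0.96 to 0.99.

## 4. Conclusion

The normalized spectral measure of $(1,\ldots,1)^T$ with respect to $H_n$ has asymptotic density $1/\pi$ at every scale $s\to0$ with $\log(1/s)=o(n)$. This determines the asymptotic error and iteration count of the two-step refinement, and the best worst-case accuracy of Krylov-type methods in that range. The condition number appears in none of these formulas. A few correct digits on this test problem for large $n$ are therefore not evidence that a method can resolve the small eigenvalues of $H_n$.

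We have not obtained a rate for the limit in (14), the phases $\varphi_n$, or the behavior at $|\beta|=\alpha$ or $\sigma=\sigma_*$. Rounding errors in the factorization and the triangular solves are also outside the analysis.
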